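# An integral-free hybrid algorithm for systems of equilibrium, variational inequality and fixed point problems, and the evaluation complexity of nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent system in a real Hilbert space. It consists of monotone mixed equilibrium problems with well-defined resolvents, a finite system of variational inequalities with inverse-strongly monotone operators and the usual step sizes, and fixed point problems for a nonexpansive semigroup $\{S(s)\}$ and countably many strict pseudo-contractions. In the shrinking projection method for this system, we replace the ergodic integral over $[0,t_n]$ by $(2+o(1))\log_2t_n$ point evaluations of the semigroup, whose times add up to $O(t_n)$. The times are sampled at random, but the iterates $z_n$ converge strongly to the nearest solution for every outcome. For a prescribed $h>0$, almost surely $\sup_{s\le h}\|z_n-S(s)z_n\|=o(1/t_n)$. We also determine the cost of the semigroup problem in infinite dimension. From distance at most one, a root mean square residual $\varepsilon$ needs exactly $2\log_2(1/\varepsilon)+O(1)$ evaluations, and total time of order $h/\varepsilon$. A deterministic method with any fixed number of evaluations cannot improve on its starting point in the worst case.

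## 1 Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $P_C$ the metric projection onto $C$. We write $F(T)$ for the fixed point set of a mapping $T$.

Given $A_l:C\to H$ and $\lambda_l>0$, the *general system of finite variational inequalities* [1] asks for $x_1^*,\dots,x_M^*\in C$ such that, with $x_{M+1}^*=x_1^*$,
$$\langle\lambda_lA_lx_l^*+x_{l+1}^*-x_l^*,\,x-x_{l+1}^*\rangle\ge0,\qquad x\in C,\ 1\le l\le M. \tag{1}$$
A solution is determined by its first component, and $GSVI$ denotes the set of these components. An operator $A$ is *$\beta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ on $C$.

A mapping $V:C\to C$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if
$$\|Vx-Vy\|^2\le\|x-y\|^2+\kappa\|(I-V)x-(I-V)y\|^2,\qquad x,y\in C.$$
For $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the *mixed equilibrium problem* has the solution set
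$$MEP(F,\varphi)=\{x\in C:F(x,y)+\varphi(y)\ge\varphi(x)\text{ for all }y\in C\}.$$

A *nonexpansive semigroup* is a family $\mathcal S=\{S(s):s\ge0\}$ of nonexpansive self-mappings of $C$ with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its common fixed points form the set $F(\mathcal S)$. For each $h>0$, they are the zeros of the residual
$$\omega(x,h)=\sup_{0\le s\le h}\|x-S(s)x\|.$$

In 2012, Kumam and Katchang [1] treated these four problems together, extending work of Shehu [2]. They used the shrinking projection method of Takahashi, Takeuchi and Kubota [3], a descendant of the hybrid method of Nakajo and Takahashi [4]. Their scheme passes $x_n$ through the mappings of the other three problems to obtain a point $v_n$, and then builds its cuts from
$$\frac1{t_n}\int_0^{t_n}S(s)v_n\,ds,\qquad t_n\to\infty. \tag{2}$$
Their Theorem 3.1 asserts strong convergence to the common solution nearest to $x_0$, with no rate. It rests on the asymptotic invariance of (2), due to Shimizu and Takahashi [5], whose usual proof gives a residual of order $t_n^{-1/2}$.

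The integral (2) involves a continuum of values of the semigroup. Suzuki [6] and Saejung [7] obtained convergent methods that use point values only, and Suzuki [8] showed that $F(\mathcal S)=F(S(1))\cap F(S(\sqrt2))$. These results are qualitative. For one nonexpansive mapping, the optimal number of evaluations for residual $\varepsilon$ has order $1/\varepsilon$, by Lieder [9] and Park and Ryu [10]; see Jang and Ryu [11] for oracles that also return derivatives. Those bounds do not control $\omega$, since a fixed point of $S(h)$ can have a large periodic orbit. We know of no earlier determination of the number of point values needed to make $\omega$ small.

In this article we settle that question and use the answer to improve the theorem of [1].

- Theorem 3.1 replaces (2) by $(2+o(1))\log_2t_n$ point values of total time $O(t_n)$. Strong convergence holds for every outcome of the sampling, and the semigroup residual is almost surely $o(1/t_n)$.
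- Theorem 3.2 shows that, in infinite dimension, no randomized method with $m$ evaluations and total time $\tau\ge h$ has worst-case residual of smaller order than $\max\{2^{-m/2},h/\tau\}$. Corollary 4.1 then gives the optimal number of evaluations up to an additive constant.
- Theorem 3.3 shows that, in the same setting, randomization is necessary for any worst-case progress.

Several ingredients come from earlier work. Repeated random two-point averaging was used for linear actions of compact groups by Tóth and García-Ripoll [12], and second moment estimates for random subset sums go back to Erdős and Rényi [13]. We reach nonlinear semigroups through Zarantonello's inequality [14] and the principle, familiar from Bruck [15], that nonexpansive mappings are almost affine far along an orbit. The lower bounds use the resisting oracle of Nemirovsky and Yudin [16] and a random rotation argument similar to that of Chewi et al. [17]. The projection estimates are the standard ones of [3, 18].

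## 2 Preliminaries

For a random variable or random vector $X$, we put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Define
$$G=P_C(I-\lambda_MA_M)\cdots P_C(I-\lambda_1A_1).$$

**Lemma 2.1.** *(1) If each $A_l$ is $\beta_l$-inverse-strongly monotone and $0<\lambda_l\le2\beta_l$, then $G$ is nonexpansive and $F(G)=GSVI$.*

*(2) [19] If $V$ is a $\kappa$-strict pseudo-contraction, then $\kappa I+(1-\kappa)V$ is nonexpansive and has the same fixed points as $V$.*

Part (1) is [1, Lemmas 2.7 and 2.8]. The endpoint $\lambda_l=2\beta_l$ is covered by the same inequality,
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\beta-\lambda)\|Ax-Ay\|^2.$$

For the equilibrium problems we use the following condition.

**(E)** $F(x,y)+F(y,x)\le0$ on $C\times C$, and for all $x\in C$ and $r>0$ there is $y\in C$ such that
$$F(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle y-x,z-y\rangle\ge0,\qquad z\in C. \tag{3}$$

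By [20, Lemma 2.12], (E) holds if $\varphi$ is convex and lower semicontinuous and $F$ is monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second.

**Lemma 2.2.** *Under (E), the point $y=J_rx$ in (3) is unique, $J_r$ is nonexpansive, and $F(J_r)=MEP(F,\varphi)$. Moreover $\|x-J_rx\|\le2\|x-J_sx\|$ for $0<r\le s$.*

**Proof.** Let $y,y'$ solve (3) for $(x,r)$ and $(x',s)$. Adding the two inequalities gives
$$\Big\langle\frac{y-x}r-\frac{y'-x'}s,\,y'-y\Big\rangle\ge0.$$
For $r=s$ this yields $\|y-y'\|\le\|x-x'\|$. The fixed point set is then read off from (3). For $x=x'$ and $r\le s$ it yields $\|y-y'\|\le(1-r/s)\|y'-x\|$. ∎

**Remark 2.3.** The resolvents of [1] involve an $L$-Lipschitz antisymmetric kernel $\eta$ and a function $\mathcal K$ that is $\eta$-strongly convex with constant $\sigma$ and has a $\nu$-Lipschitz derivative. These assumptions imply
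$$\sigma\|x-y\|^2\le\langle\mathcal K'y-\mathcal K'x,\eta(y,x)\rangle\le L\nu\|x-y\|^2.$$
So the condition $\sigma>L\nu$ of [1, Theorem 3.1] forces $C$ to be a singleton. Otherwise, the condition $\sigma\ge L\nu$ of [1, Lemma 2.10] forces equality throughout. Then $\mathcal K'/\nu$ is an isometry and $\eta(y,x)=(L/\nu)(\mathcal K'y-\mathcal K'x)$. By polarization, the resolvent of [1] is $J_{r/\sigma}$. Thus (3) loses no generality.

**Lemma 2.4.** *For $x,y\in C$, $t>0$ and $k\in\mathbb N$:*

*(1) $\|S(s)x-S(s')x\|\le\omega(x,|s-s'|)$ and $\omega(x,kt)\le k\,\omega(x,t)$;*

*(2) $\omega(x,t)\le\omega(y,t)+2\|x-y\|$;*

*(3) $\omega(x,t)\le\frac3t\int_0^t\|x-S(s)x\|\,ds$.*

**Proof.** Parts (1) and (2) follow from nonexpansiveness and the triangle inequality. For (3), fix $r\in[0,t]$ and average the inequality
$$\|x-S(r)x\|\le\|x-S(s)x\|+\|x-S(|s-r|)x\|$$
over $s\in[0,t]$. ∎

**Lemma 2.5.** *Let $x\in C$, let $\mu$ be a probability measure on $[0,\Lambda]$, and put $X(a)=\int S(a+s)x\,d\mu(s)$. If $\tau_0$ is uniform on $[0,T]$ and $r>0$, then*
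$$\mathbb E\sup_{0\le s\le r}\|S(s)X(\tau_0)-X(\tau_0+s)\|^2\le\frac r{2T}\,\omega(x,\Lambda)^2.$$

**Proof.** Consider the variance
$$v(a)=\int\|S(a+s)x-X(a)\|^2d\mu(s)=\frac12\iint\|S(a+s)x-S(a+s')x\|^2d\mu(s)\,d\mu(s').$$
It is nonincreasing, and $0\le v\le\omega(x,\Lambda)^2/2$. By the variance identity and nonexpansiveness,
$$\|S(s)X(a)-X(a+s)\|^2+v(a+s)=\int\|S(s)X(a)-S(s)S(a+s')x\|^2d\mu(s')\le v(a).$$
The supremum is therefore at most $v(\tau_0)-v(\tau_0+r)$. The expectation of this difference is $\frac1T\big(\int_0^rv-\int_T^{T+r}v\big)\le r\,v(0)/T$. ∎

We now define the basic averaging step. Let $b>0$, $k\ge1$ and $K=2^k$. Choose independent times, with $\tau_0$ uniform on $[0,8K^6b]$ and $\tau_1,\dots,\tau_k$ uniform on $[0,Kb]$. For $x\in C$ set
$$y_0=S(\tau_0+b/2)x,\qquad y_j=\tfrac12\big(y_{j-1}+S(\tau_j)y_{j-1}\big),\qquad B_{b,k}x=y_k. \tag{4}$$
This uses $k+1$ evaluations, whose times add up to at most $9K^6b$. For every outcome, $B_{b,k}$ is a nonexpansive self-mapping of $C$ that fixes each point of $F(\mathcal S)$.

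**Lemma 2.6.** *For $x\in C$ and $0<h\le b$,*
$$\|\omega(B_{b,k}x,h)\|_2\le\Big(\frac hb+3\cdot2^{-k/2}\Big)\,\omega(x,b).$$

**Proof.** Put $\phi=\omega(x,b)$ and $u(s)=S(s+b/2)x$ for $s\ge-b/2$. For $s\ge0$ split the orbit as $u=f+g$, where
$$f(s)=\frac1b\int_{-b/2}^{b/2}u(s+r)\,dr.$$
By Lemma 2.4(1), $\|f'(s)\|\le\phi/b$ and $\|g(s)\|\le\phi$. With $d_r(s)=u(s+r)-u(s)$ we have
$$g(s)=\frac1b\int_0^{b/2}\big(d_r(s-r)-d_r(s)\big)\,dr.$$
The integral of $d_r(s-r)-d_r(s)$ over $s\in[a,a']$ equals $\int_{a-r}^ad_r-\int_{a'-r}^{a'}d_r$, which has norm at most $2r\phi$. Hence
$$\Big\|\int_a^{a'}g(s)\,ds\Big\|\le\frac{b\phi}4,\qquad0\le a\le a'. \tag{5}$$

For $\alpha\subset\{1,\dots,k\}$ write $\tau_\alpha=\sum_{j\in\alpha}\tau_j$, and define
$$X_j(a)=2^{-j}\sum_{\alpha\subset\{1,\dots,j\}}u(a+\tau_\alpha),\qquad\bar X(a)=\frac1K\sum_{\alpha\subset\{1,\dots,k\}}f(a+\tau_\alpha).$$
Given $\tau_1,\dots,\tau_k$, each of these functions has the form in Lemma 2.5 with $\Lambda=2kKb$. Also $\omega(x,\Lambda)\le2kK\phi$. So for each $X\in\{X_0,\dots,X_k,\bar X\}$,
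$$\Big\|\sup_{s\le Kb}\|S(s)X(\tau_0)-X(\tau_0+s)\|\Big\|_2\le\Big(\frac{Kb}{16K^6b}\Big)^{1/2}2kK\phi=\frac{k\phi}{2K^{3/2}}=:\epsilon. \tag{6}$$

We have $y_0=X_0(\tau_0)$ and $X_j(a)=\frac12(X_{j-1}(a)+X_{j-1}(a+\tau_j))$. Since $S(\tau_j)$ is nonexpansive,
$$\|y_j-X_j(\tau_0)\|\le\|y_{j-1}-X_{j-1}(\tau_0)\|+\tfrac12\|S(\tau_j)X_{j-1}(\tau_0)-X_{j-1}(\tau_0+\tau_j)\|.$$
Together with (6), this gives
$$\|y_k-X_k(\tau_0)\|_2\le k\epsilon/2. \tag{7}$$

Next, $X_k(\tau_0)-\bar X(\tau_0)=K^{-1}\sum_\alpha g(\tau_0+\tau_\alpha)$. If $\alpha\ne\alpha'$, some index $j$ lies in exactly one of these sets. Integrating first over $\tau_j$ and using (5), we get
$$\mathbb E\langle g(\tau_0+\tau_\alpha),g(\tau_0+\tau_{\alpha'})\rangle\le\frac{\phi^2}{4K}.$$
Each of the $K$ diagonal terms is at most $\phi^2$. Therefore
$$\|X_k(\tau_0)-\bar X(\tau_0)\|_2^2\le\frac{5\phi^2}{4K}. \tag{8}$$

Finally, $\bar X$ is $(\phi/b)$-Lipschitz, so (6) gives $\|\omega(\bar X(\tau_0),h)\|_2\le h\phi/b+\epsilon$. By Lemma 2.4(2), (7) and (8),
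$$\|\omega(y_k,h)\|_2\le\frac{h\phi}b+\frac{\sqrt5\,\phi}{\sqrt K}+(k+1)\epsilon.$$
Since $k(k+1)\le\frac32\,2^k$, the last term is at most $\frac34\phi/\sqrt K$. As $\sqrt5+\frac34<3$, the lemma follows. ∎

The times in (4) are long compared with $b$. Chaining such steps over decreasing windows removes this defect.

**Lemma 2.7.** *There are absolute constants $c_0,c_1$ with the following property. For each $h>0$ and integer $\ell\ge0$, there is a composition $Q_\ell$ of independent steps (4), with parameters depending only on $h$ and $\ell$, such that:*

*(1) $Q_\ell$ uses at most $2\ell+c_1\log^2(\ell+2)$ evaluations, of total time at most $c_02^\ell h$;*

*(2) $\|\omega(Q_\ell x,h)\|_2\le22\cdot2^{-\ell}\,\omega(x,2^\ell h)$ for all $x\in C$.*

**Proof.** Let $Q_0=I$. For $\ell\ge1$ put
$$a_0=0,\qquad a_{i+1}=\min\{\ell,\ a_i+1+\lfloor a_i/24\rfloor\},$$
and let $\nu$ be the first index with $a_\nu=\ell$. Then $a_i\ge i$ for $i\le\nu$. Also $a_{i+1}\ge\frac{25}{24}a_i$ for $i+1<\nu$, so $\nu=O(\log(\ell+2))$. Define
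$$b_i=2^{\ell-a_i}h,\qquad k_i=2(a_{i+1}-a_i)+\lceil4\log_2(i+1)\rceil,\qquad Q_\ell=B_{b_{\nu-1},k_{\nu-1}}\cdots B_{b_0,k_0}.$$

The number of evaluations is $\sum_{i<\nu}(k_i+1)\le2\ell+\nu(2+4\log_2\nu)$. Since $6k_i\le18+a_i/2+24\log_2(i+1)$, the total time is at most
$$\sum_{i<\nu}9\cdot2^{6k_i}b_i\le2^\ell h\cdot9\cdot2^{18}\sum_{i\ge0}(i+1)^{24}2^{-i/2}=:c_02^\ell h.$$
This proves (1).

Let $x^i$ be the point obtained from $x$ after $i$ steps. We have $2^{-k_i/2}\le(i+1)^{-2}b_{i+1}/b_i$. Applying Lemma 2.6 conditionally on $x^i$ gives
$$\frac{\|\omega(x^{i+1},b_{i+1})\|_2}{b_{i+1}}\le\Big(1+\frac3{(i+1)^2}\Big)\frac{\|\omega(x^i,b_i)\|_2}{b_i}.$$
Now (2) follows from $b_0=2^\ell h$, $b_\nu=h$ and $\prod_{j\ge1}(1+3/j^2)=\sinh(\pi\sqrt3)/(\pi\sqrt3)<22$. ∎

For the lower bounds, let $H$ be infinite dimensional and $C=H$. A *method with $m$ evaluations* draws a random seed. For $j=1,\dots,m$ it chooses $(t_j,q_j)\in[0,\infty)\times H$ and receives $S(t_j)q_j$. It then returns a point $z=q_{m+1}$. Each choice is an arbitrary measurable function of the seed and the earlier answers; in particular, it need not lie in their span. The method has *total time at most $\tau$* if always $\sum_jt_j\le\tau$. It is *deterministic* if it ignores the seed. Its worst-case error is
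$$\mathcal E_h=\sup_{\mathcal S}\|\omega(z,h)\|_2,$$
where $\mathcal S$ ranges over the nonexpansive semigroups on $H$ with a common fixed point of norm at most $1$. Returning $z=0$ gives $\mathcal E_h\le2$.

**Lemma 2.8.** *Let $P>0$, $\tau\in(0,\infty]$ and $\kappa\ge0$, and let $\gamma_1,\dots,\gamma_D\ge0$ have sum at most $1$. Suppose that $\sum_{l=1}^D\gamma_l|\psi(l)|^2\ge\kappa$ for every function*
$$\psi(l)=\sum_{j=1}^{2^m}c_je^{2\pi ils_j/P},\qquad c_j,s_j\in\mathbb R,\quad\sum_jc_j=1,\quad0\le s_j\le\tau. \tag{9}$$
*Then every method with $m$ evaluations and total time at most $\tau$ has $\mathcal E_P^2\ge2\kappa$.*

**Proof.** Fix an integer $r>D(m+1)$, and identify a subspace of $H$ with the real Hilbert space $E=(\mathbb C^r)^D$. Let $U_s$ multiply the $l$th block by $e^{2\pi ils/P}$. Fix a unit vector $v\in\mathbb C^r$ and put $p=(\sqrt{\gamma_l}\,v)_{l\le D}$. For an orthogonal transformation $O$ of $E$, define
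$$S_O(s)x=O\big(p+U_s(O^{-1}x-p)\big),\qquad x\in E,$$
and let $S_O(s)$ leave the $E^\perp$ component unchanged. This semigroup fixes $Op$, and $\|Op\|\le1$. The $E^\perp$ components carry no information and do not affect the residual, so we may assume that all $q_j$ lie in $E$. Averaging over a period gives
$$\omega(z,P)^2\ge\frac1P\int_0^P\|z-S_O(s)z\|^2ds=2\|O^{-1}z-p\|^2. \tag{10}$$

Let $O$ have the Haar distribution. By Fubini's theorem, it suffices to bound the expectation of (10) over $O$ for each fixed seed.

We reveal $O$ during the run. Suppose it has been revealed on a subspace $W$. Conditionally, its restriction to $W^\perp$ is a uniformly distributed isometry onto $(OW)^\perp$. Write the next query as $q_j=q'+q''$, with $q'\in OW$ and $q''\perp OW$. Then $O^{-1}q''$ is uniform on a sphere in $W^\perp$, and we may generate it as
$$\|q''\|\,\frac{P_{W^\perp}g_j}{\|P_{W^\perp}g_j\|},$$
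where $g_1,\dots,g_{m+1}$ are independent standard Gaussian vectors in $E$. Thus $O^{-1}q_j\in W+\mathbb Rg_j$. We add this vector to $W$. If $j\le m$, we also reveal the image under $O$ of
$$p-U_{t_j}p+U_{t_j}O^{-1}q_j \tag{11}$$
and add (11) to $W$. This image is the answer to the query. Each of these operations reveals $O$ or $O^{-1}$ at a vector determined by the information already revealed. Hence each preserves the conditional uniformity.

Let $\Gamma_l\subset\mathbb C^r$ be the complex span of the $l$th blocks of $g_1,\dots,g_{m+1}$. The space $\Gamma=\prod_l\Gamma_l$ is invariant under every $U_s$. With $t_\alpha=\sum_{j\in\alpha}t_j$, put
$$L_j=\operatorname{span}_{\mathbb R}\{p-U_{t_\alpha}p:\alpha\subset\{1,\dots,j\}\}.$$
Then $U_{t_j}L_{j-1}\subset L_j$. By (11) and induction, $W\subset L_j+\Gamma$ after $j$ answers. Hence $O^{-1}z\in L_m+\Gamma$.

It follows that the $l$th block of $p-O^{-1}z$ lies in $\sqrt{\gamma_l}\,\psi(l)v+\Gamma_l$, for a single function $\psi$ of the form (9). Therefore
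$$\|p-O^{-1}z\|^2\ge\kappa\big(1-\max_l\|P_{\Gamma_l}v\|^2\big).$$
The law of $\Gamma_l$ is unitarily invariant and $\dim_{\mathbb C}\Gamma_l\le m+1$, so $\mathbb E\|P_{\Gamma_l}v\|^2\le(m+1)/r$. By (10), $\mathcal E_P^2\ge2\kappa(1-D(m+1)/r)$. Now let $r\to\infty$. ∎

## 3 Main results

We first prove the convergence theorem and then the two lower bounds.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathcal S$ be a nonexpansive semigroup on $C$. Assume that:*

*(i) for $1\le k\le N$, the pair $(F_k,\varphi)$ satisfies (E), with resolvents $J_r^k$, and $r_{k,n}\ge\underline r>0$;*

*(ii) for $1\le l\le M$, $A_l:C\to H$ is $\beta_l$-inverse-strongly monotone and $0<\lambda_l\le2\beta_l$;*

*(iii) for $i\ge1$, $V_i:C\to C$ is a $\kappa_i$-strict pseudo-contraction and $T_i=\kappa_iI+(1-\kappa_i)V_i$;*

*(iv) $\Theta:=F(\mathcal S)\cap\bigcap_iF(V_i)\cap\bigcap_kMEP(F_k,\varphi)\cap GSVI\ne\emptyset$.*

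*Fix $h>0$, a sequence $\{\sigma_n\}$ dense in $[0,h]$, and numbers $t_n\ge h$. Put $\ell_n=\lfloor\log_2(t_n/h)\rfloor$. Starting from $x_1=x_0\in C$ and $C_1=C$, define*
$$\begin{cases}u_n^0=x_n,\qquad u_n^k=J^k_{r_{k,n}}u_n^{k-1}\quad(1\le k\le N),\\ w_n=Gu_n^N,\\ z_n=Q_{\ell_n}w_n,\\ Y_n=\{u_n^0,\dots,u_n^N,\ w_n,\ T_1w_n,\dots,T_nw_n,\ S(\sigma_n)w_n,\ S(s_n)w_n,\ z_n\},\\ C_{n+1}=\{z\in C_n:\|y-z\|\le\|x_n-z\|\text{ for all }y\in Y_n\},\\ x_{n+1}=P_{C_{n+1}}x_0,\end{cases} \tag{12}$$
*where $s_n$ is uniform on $[0,t_n]$ and all sampled times are independent. Let $d=\|x_0-P_\Theta x_0\|$. Then the following hold.*

*(a) For every outcome, $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_\Theta x_0$.*

*(b) For every outcome, $\sum_n\rho_n^2\le16d^2$, where*
$$\rho_n=\max\Big\{\max_{k\le N}\|z_n-J^k_{r_{k,n}}z_n\|,\ \|z_n-Gz_n\|,\ \max_{i\le n}\|z_n-T_iz_n\|\Big\}.$$

*(c) The semigroup residual satisfies*
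$$\mathbb E\sum_{n\ge1}\Big(\frac{t_n}h\Big)^2\omega(z_n,h)^2\le(264\,d)^2.$$
*In particular, $t_n\,\omega(z_n,h)\to0$ almost surely and in mean square.*

*(d) Iteration $n$ evaluates the semigroup at most $2\ell_n+c_1\log^2(\ell_n+2)+2$ times, with total time at most $(c_0+2)t_n$.*

**Proof.** Part (d) follows from Lemma 2.7(1). We prove the rest in five steps.

**Step 1.** *The algorithm is well defined.* By Lemmas 2.1 and 2.2, $\Theta$ is an intersection of fixed point sets of nonexpansive mappings, so it is closed and convex. The conditions defining $C_{n+1}$ are affine inequalities in $z$, so each $C_n$ is closed and convex. Every $y\in Y_n$ is the image of $x_n$ under a nonexpansive mapping that fixes each point of $\Theta$. By induction, $\Theta\subset C_n$ for all $n$.

The iterates are Borel functions of the sampled times. Indeed, $(s,x)\mapsto S(s)x$ is continuous. Moreover, the projection of $x_0$ onto a nonempty set $C\cap\{f_1\le0,\dots,f_q\le0\}$, with $f_i$ continuous and affine, is the limit as $j\to\infty$ of the minimizers over $C$ of $\|z-x_0\|^2+j\sum_if_i(z)_+$. These minimizers depend continuously on the $f_i$.

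**Step 2.** *The sequences converge.* Since $x_n=P_{C_n}x_0$ and $\Theta\subset C_n$, we have $\|x_n-x_0\|\le d$. For $m\ge n$ we have $x_m\in C_n$, and so
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$
Hence $x_n$ converges to some $x^*\in C$ with $\|x^*-x_0\|\le d$. The numbers $\delta_n=\|x_{n+1}-x_n\|$ satisfy
$$\sum_n\delta_n^2\le d^2. \tag{13}$$
Because $x_{n+1}\in C_{n+1}$, every point of $Y_n$ lies within $\delta_n$ of $x_{n+1}$. Thus
$$\operatorname{diam}Y_n\le2\delta_n. \tag{14}$$
In particular, $w_n\to x^*$ and $z_n\to x^*$.

**Step 3.** *Proof of (b).* Let $R$ be one of the mappings in the definition of $\rho_n$. There is $y\in Y_n$ with $Ry\in Y_n$. By (14),
$$\|z_n-Rz_n\|\le\|z_n-Ry\|+\|y-z_n\|\le4\delta_n.$$
Now (b) follows from (13).

**Step 4.** *Proof of (a).* By (b) and Lemma 2.2, $x^*$ is fixed by $G$, by every $T_i$ and by every $J^k_{\underline r}$. By (14),
$$\|x^*-S(\sigma_n)x^*\|\le2\|x^*-w_n\|+2\delta_n\to0.$$
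Each $s\in[0,h]$ is a cluster point of $\{\sigma_n\}$, so $S(s)x^*=x^*$. The semigroup law extends this to all $s\ge0$. Hence $x^*\in\Theta$, and $\|x^*-x_0\|\le d$ forces $x^*=P_\Theta x_0$.

**Step 5.** *Proof of (c).* The point $w_n$ depends only on times sampled before iteration $n$. By Lemma 2.4(3), the Cauchy–Schwarz inequality and (14),
$$\mathbb E\,\omega(w_n,t_n)^2\le9\,\mathbb E\|w_n-S(s_n)w_n\|^2\le36\,\mathbb E\delta_n^2.$$
We have $t_n/2\le2^{\ell_n}h\le t_n$. Lemma 2.7(2), applied conditionally on $w_n$, therefore gives
$$\|\omega(z_n,h)\|_2\le\frac{44h}{t_n}\|\omega(w_n,t_n)\|_2\le\frac{264h}{t_n}\|\delta_n\|_2.$$
Multiply by $t_n/h$, square, sum over $n$ and use (13). ∎

Taking $C=H$, $F_k=0$, $\varphi=0$, $A_l=0$ and $V_i=I$ gives $\Theta=F(\mathcal S)$. The next two theorems therefore apply to every point-evaluation algorithm for the full system.

**Theorem 3.2.** *Let $H$ be infinite dimensional and $h>0$. Every method with $m$ evaluations satisfies*
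$$\mathcal E_h\ge2^{(1-m)/2}.$$
*If its total time is at most $\tau$, where $h\le\tau<\infty$, then also $\mathcal E_h\ge c\,h/\tau$ with an absolute constant $c>0$.*

**Proof.** **Step 1.** *The number of evaluations.* In Lemma 2.8 take $P=h$, no time restriction, $D>2^m$ and $\gamma_l=2(D-l)/D^2$. For $\psi$ as in (9), the Hermitian matrix $\Psi=(\psi(l-l'))_{l,l'=1}^D$ has trace $D$ and rank at most $2^m$. The Cauchy–Schwarz inequality for its nonzero eigenvalues gives
$$D^2\le2^m\sum_{l,l'}|\psi(l-l')|^2=2^m\Big(D+D^2\sum_{l=1}^D\gamma_l|\psi(l)|^2\Big). \tag{15}$$
So the lemma applies with $\kappa=2^{-m}-1/D$. Letting $D\to\infty$ proves the first bound.

**Step 2.** *The total time.* Fix a smooth $2\pi$-periodic function $\chi(\theta)=\sum_{l\ne0}\chi_le^{il\theta}$ of mean zero that equals $1$ near $[0,\pi]$. Put $\Lambda=\sum_ll^2|\chi_l|^2$ and $\kappa=1/(5\Lambda)$. Take $P=2\tau$ and $\gamma_l=1/(2l^2)$. We claim that the hypothesis of Lemma 2.8 holds for some $D$.

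Suppose not. Then for each $D$ there is $\psi_D$ of the form (9) with $\sum_{l\le D}\gamma_l|\psi_D(l)|^2<\kappa$. Its $2^m$ frequencies $2\pi s_j/P$ lie in $[0,\pi]$, and $\psi_D(-l)=\overline{\psi_D(l)}$. Along a subsequence, the frequencies converge to numbers $\theta_j\in[0,\pi]$, and $\psi_D$ converges pointwise on $\mathbb Z$ to some $\psi$. This limit satisfies
$$\psi(0)=1,\qquad\sum_{l\ne0}|\psi(l)|^2/l^2\le4\kappa.$$
It also satisfies the linear recurrence with characteristic polynomial $\prod_j(X-e^{i\theta_j})$. Hence $\psi(l)=\sum_\theta p_\theta(l)e^{il\theta}$, for finitely many $\theta\in[0,\pi]$ and polynomials $p_\theta$.

At each such $\theta$, the function $\chi$ equals $1$ and all its derivatives vanish. Therefore
$$\sum_{l\ne0}\chi_l\psi(l)=\sum_\theta p_\theta(0)=\psi(0)=1.$$
The Cauchy–Schwarz inequality gives $1\le4\kappa\Lambda=4/5$, a contradiction.

Thus $\mathcal E_{2\tau}\ge\sqrt{2\kappa}$. By Lemma 2.4(1), $\omega(z,2\tau)\le(3\tau/h)\,\omega(z,h)$. The second bound follows with $c=\sqrt{2\kappa}/3$. ∎

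**Theorem 3.3.** *Let $H$ be infinite dimensional and $h>0$. For every $m$, each deterministic method with $m$ evaluations has $\mathcal E_h\ge2$.*

**Proof.** For a finite positive Borel measure $\nu$ on $(0,\infty)$, regard $E_\nu=L^2(\nu;\mathbb C)$ as a real Hilbert space. Put
$$g_t(\xi)=1-e^{it\xi},\qquad (R(t)f)(\xi)=g_t(\xi)+e^{it\xi}f(\xi).$$
Then $R$ is a continuous semigroup of affine isometries that fixes the constant function $1$. For any linear isometry $U:E_\nu\to H$, the formula
$$S(t)x=UR(t)U^*x+x-UU^*x \tag{16}$$
defines a nonexpansive semigroup on $H$. It has a fixed point whose squared norm is the mass of $\nu$.

**Step 1.** *We answer the queries.* Fix $0<\eta<1/2$, and let $\nu_0$ be $\eta$ times Lebesgue measure on $[1,2]$. Given the first $j$ times, put $t_\alpha=\sum_{i\in\alpha}t_i$ and
$$L_j=\operatorname{span}_{\mathbb R}\{g_{t_\alpha}:\alpha\subset\{1,\dots,j\}\}.$$
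Its elements are analytic functions, so it embeds in $E_{\nu_0}$. Also $L_0=\{0\}$ and $R(t_j)L_{j-1}\subset L_j$.

We construct linear isometries $U_j:L_j\to H$ inductively. On the query $(t_j,q_j)$, let $f_j=U_{j-1}^*q_j$. Extend $U_{j-1}$ to $U_j$ so that $U_j(L_j\ominus L_{j-1})$ is orthogonal to $q_1,\dots,q_j$. Give the answer
$$U_jR(t_j)f_j+q_j-U_jf_j.$$
Let $z$ be the output, and put $f=U_m^*z\in L_m$.

Suppose that $\nu$ induces the same inner product on $L_m$ as $\nu_0$. Extend $U_m$ to a linear isometry $U:E_\nu\to H$ such that $U(E_\nu\ominus L_m)$ is orthogonal to $q_1,\dots,q_m,z$. This is possible because $E_\nu$ is separable and $H$ is infinite dimensional. Then $U^*q_j=f_j$ and $U^*z=f$. So (16) produces exactly the answers given above, and the method returns $z$ on it.

**Step 2.** *We hide a fast rotation.* Let $\mathcal D$ be the finite set of positive differences $t_\alpha-t_{\alpha'}$. Since $|g_s-g_t|=|g_{|s-t|}|$, the inner product on $L_m$ is determined by the numbers $\int|g_a|^2d\nu$ with $a\in\mathcal D$.

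The functions $|g_a(\xi)|^2=2-2\cos a\xi$, $a\in\mathcal D$, are linearly independent on $[1,2]$. Choose continuous real functions $\chi_a$ such that $\int_1^2\chi_a|g_{a'}|^2d\xi$ equals $1$ if $a=a'$ and $0$ otherwise. By Dirichlet's approximation theorem, there are $\xi_k\to\infty$ with $e^{it_j\xi_k}\to1$ for all $j\le m$. With $\beta=1-2\eta$, set
$$\nu_k=\beta\,\delta_{\xi_k}+\Big(\eta-\beta\sum_{a\in\mathcal D}|g_a(\xi_k)|^2\chi_a\Big)\mathbf 1_{[1,2]}\,d\xi,$$
where $\delta_{\xi_k}$ is the unit point mass. For large $k$, this measure is positive and has mass less than $1$. By construction it induces the same inner product on $L_m$ as $\nu_0$.

Apply Step 1 with $\nu=\nu_k$. Since $f\in L_m$, we have $f(\xi_k)\to0$. For large $k$, the time $s=\pi/\xi_k$ is at most $h$, and
$$\omega(z,h)\ge\|g_s\cdot(f-1)\|_{E_{\nu_k}}\ge2\sqrt\beta\,|1-f(\xi_k)|.$$
Let $k\to\infty$ and then $\eta\to0$. ∎

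**Remark 3.4.** The logarithmic count cannot be reached by discretizing (2). In the semigroup used for (15), take $r=1$, $O=I$ and $D=2K$. Let $z$ be any affine combination of $K$ points of the orbit of $0$. Then (10) and (15), with $K$ in place of $2^m$, give $\omega(z,h)^2\ge1/K$. So a quadrature rule with weights summing to one, random or not, needs at least $\varepsilon^{-2}$ nodes to guarantee residual $\varepsilon$.

## 4 Deduced theorems

We conclude with three consequences. The first determines the evaluation complexity of the semigroup problem.

**Corollary 4.1.** *Let $H$ be infinite dimensional, $h>0$ and $0<\varepsilon\le1$. Let $m(\varepsilon)$ be the least number of evaluations of a randomized method with $\mathcal E_h\le\varepsilon$. Then*
$$2\log_2\frac1\varepsilon+1\le m(\varepsilon)\le2\log_2\frac1\varepsilon+8.$$
*As $\varepsilon\to0$, the least total time of such a method has order $h/\varepsilon$. This order is attained with $2\log_2(1/\varepsilon)+O\big((\log\log(1/\varepsilon))^2\big)$ evaluations.*

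**Proof.** The lower bounds follow from Theorem 3.2. For the upper bounds, note that $\omega(0,b)\le2$ for every $b$. Take $k=\lceil2\log_2(8/\varepsilon)\rceil$ and $b=2^{k/2}h$. By Lemma 2.6, the point $B_{b,k}0$ has error at most $8\cdot2^{-k/2}\le\varepsilon$, and it uses $k+1$ evaluations. For the remaining assertions, apply Lemma 2.7 to $Q_\ell0$ with $\ell=\lceil\log_2(44/\varepsilon)\rceil$. ∎

For rapidly growing $t_n$, the hybrid algorithm has these optimal orders even when all earlier iterations are counted.

**Corollary 4.2.** *In Theorem 3.1 take $t_n=2^{n!}h$. The first $n$ iterations use at most $m_n=(2+o(1))\,n!$ evaluations of the semigroup and total time at most $\tau_n=2(c_0+2)t_n$. Moreover*
$$\|\omega(z_n,h)\|_2\le d\,2^{-(1/2-o(1))m_n}\qquad\text{and}\qquad\|\omega(z_n,h)\|_2=O(dh/\tau_n).$$
*In infinite dimension, no method improves the exponent $1/2$ or the order $dh/\tau_n$ in the worst case.*

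**Proof.** Sum the bounds of Theorem 3.1(d), using $\sum_{j\le n}j!=(1+o(1))\,n!$ and $\sum_{j\le n}t_j\le2t_n$. By Theorem 3.1(c), $\|\omega(z_n,h)\|_2\le264\,d\,2^{-n!}$. Optimality follows from Theorem 3.2. ∎

**Corollary 4.3.** *In Theorem 3.1, let $\mathcal S$ be generated by $-A$, where $A$ is maximal monotone and $C=\overline{D(A)}$. Then $t_n\|z_n-(I+hA)^{-1}z_n\|\to0$ almost surely and in mean square.*

**Proof.** For $z\in C$ and $a\in Aq$, the semigroup satisfies the integral inequality [21, Chapter III]
$$\|S(h)z-q\|^2-\|z-q\|^2\le-2\int_0^h\langle a,S(s)z-q\rangle\,ds.$$
Take $q=(I+hA)^{-1}z$ and $a=(z-q)/h$. The right side is then at most $-2\|z-q\|^2+2\|z-q\|\,\omega(z,h)$. Hence $\|z-q\|\le2\,\omega(z,h)$, and Theorem 3.1(c) applies. ∎

The rates above concern residuals, not the distance to $P_\Theta x_0$. The constant $c_0$ is very large and has not been optimized. We do not know whether total time $O(h/\varepsilon)$ can be achieved with only $2\log_2(1/\varepsilon)+O(1)$ evaluations.
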